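# Optimal Sample Complexity of Distributionally Robust Safe Stabilizing Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many i.i.d. uncertainty samples are needed to enforce conditional value-at-risk (CVaR) versions of control barrier and Lyapunov constraints at all states of a given set. The constraints are affine in a parameter $\xi\in\mathbb R^k$, $k\ge2$, with $\mathbb E\exp\|\xi\|^a\le A$ for some $a\ge1$, $A>1$. They are assumed to be satisfiable with normalized slack $\gamma$. For a risk level $\epsilon\le1/4$, a failure probability $\bar\epsilon\le1/4$, and $\gamma$ below a constant multiple of $\log^{1/a}(1/\epsilon)$, the worst-case number of samples is
$$\frac{\log^{2/a}(1/\epsilon)}{\epsilon\gamma^2}\Big(\min\Big\{k,\log\frac1\epsilon\Big\}+\log\frac1{\bar\epsilon}\Big),$$
up to constants that depend only on $a$ and $A$. The lower bound holds for every design method, including those that sample sequentially, on a planar system with one input and one barrier constraint. The upper bound is attained by the Wasserstein distributionally robust controller with a suitable radius.

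## I. Introduction

A controller synthesized from uncertainty samples has two competing requirements. Its constraints must be tight enough to hold under the true distribution, and loose enough to have a solution. Mestres, Long, Atanasov and Cortés [1] show that a Wasserstein distributionally robust design meets both if the true constraints have some slack and there are enough samples. For risk level $\epsilon$, normalized slack $\gamma$ and $k$ uncertain parameters, their condition [1, Proposition IV.4] asks for on the order of $(\epsilon\gamma)^{-\max\{k,2\}}$ samples. Here we determine how far this number can be lowered, by that design or by any other.

*Literature Review:* Control Lyapunov functions (CLFs) [2] and control barrier functions (CBFs) [3] express stability and safety as constraints on the input. The distributionally robust versions studied in [1] come from [4]. Their radius is chosen so that the Wasserstein ball contains the true distribution [5], which causes the exponential dependence on $k$. Out-of-sample guarantees are also available with radii of order $N^{-1/2}$, where $N$ is the number of samples [6], [7]. In our problem, such a radius leads to order $(\epsilon\gamma)^{-2}$ samples, as do CVaR bounds based on the contraction principle [8].

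The better scaling $1/(\epsilon\gamma^2)$ is known, in some cases up to logarithms, for one bounded random variable [9], for randomized predictors of bounded relative entropy [10], and for minimizing one convex CVaR objective [11]. The work [12] treats CVaR minimization with heavy tails. A feedback law, however, has to satisfy a different constraint at each state. This leads to estimating the CVaR in all directions at once, that is, to estimating a zonoid trimmed region [13].

The closest results known to us that are both uniform and dimension-free are the margin bounds for halfspaces in [14], [15]. They feature the logarithm of the inverse margin error, the analogue of our $\log(1/\epsilon)$. They concern classification error at a given margin, whereas the CVaR accumulates errors over all margins.

Our upper bound uses chaining with information terms [16]. The square-summable estimate behind it is in the spirit of Talagrand's ellipsoid theorem [17]. Splitting a measure into concentrated pieces at a small cost in entropy is an idea found in [18], [19], and one step adapts the margin argument of [20]. The lower bound uses the classical second-moment method for mixtures [21].

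*Statement of Contributions:* We consider CVaR constraints that are affine in a light-tailed uncertainty, in the parameter range given in the abstract. Our first contribution is a lower bound on the number of samples used by any method that returns a controller valid at all states. Our second contribution is a radius with which the program in [1] matches this bound, including all logarithmic factors. In particular, the dimension of the uncertainty matters only until it reaches $\log(1/\epsilon)$. Our third contribution, on which the second rests, is a dimension-free bound on the error of the empirical CVaR over all directions.

## II. Preliminaries

We write $[N]=\{1,\dots,N\}$ and $(y)_+=\max\{y,0\}$. Norms are Euclidean or induced, and logarithms are natural. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the tail parameters $a,A$ below, and are universal in statements that do not involve them.

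### A. Conditional Value-at-Risk

For an integrable random variable $Y$ and $\epsilon\in(0,1/4]$, one has [22]
$$\operatorname{CVaR}^{\mathbb P}_{1-\epsilon}(Y)=\min_{t\in\mathbb R}\big\{t+\epsilon^{-1}\mathbb E(Y-t)_+\big\}=\max_{0\le\omega\le1/\epsilon,\ \mathbb E\omega=1}\mathbb E[\omega Y].\tag{1}$$
A number $t$ attains the minimum if and only if
$$\mathbb P(Y>t)\le\epsilon\le\mathbb P(Y\ge t).\tag{2}$$
In that case $\mathbb P(|Y|\ge|t|)\ge\epsilon$. For a distribution $\mathbb P$ of $\xi\in\mathbb R^k$, we let $\phi_{\mathbb P}(v)=\operatorname{CVaR}^{\mathbb P}_{1-\epsilon}(v^T\xi)$. This function is convex and positively homogeneous.

We also use the following consequence of Jensen's inequality. For any event $\mathcal E$ of positive probability,
$$\mathbb E[Y\mid\mathcal E]\le\log\mathbb Ee^Y+\log(1/\mathbb P(\mathcal E)).\tag{3}$$

### B. Distributionally Robust Safety and Stability

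As in [1], consider
$$\dot x=\Big(F(x)+\sum_{j=1}^kW_j(x)\xi^{(j)}\Big)\underline u,\tag{4}$$
where $x\in\mathbb R^n$, $\underline u=(1,u)$ with $u\in\mathbb R^m$, and $\xi=(\xi^{(1)},\dots,\xi^{(k)})$ has an unknown distribution $\mathbb P^*$. The CLF and CBF conditions for (4) have the form $G_l\le0$, where
$$G_l(x,\underline u,\xi)=\underline u^Tq_l(x)+\underline u^TR_l(x)\xi,\qquad l\in[M].$$
Their CVaR versions are
$$\operatorname{CVaR}^{\mathbb P^*}_{1-\epsilon}(G_l(x,\underline u,\xi))=\underline u^Tq_l(x)+\phi_{\mathbb P^*}(R_l(x)^T\underline u)\le0,\qquad l\in[M].\tag{5}$$

Let $\hat{\mathbb P}_N$ be the empirical distribution of i.i.d. samples $\xi_1,\dots,\xi_N$. The distributionally robust controller is the input closest to a nominal one among those that satisfy (5) for every distribution on $\mathbb R^k$ within 1-Wasserstein distance $r$ of $\hat{\mathbb P}_N$. By [4, Proposition IV.1], these constraints are
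$$\underline u^Tq_l(x)+\phi_{\hat{\mathbb P}_N}(R_l(x)^T\underline u)+\frac r\epsilon\|R_l(x)^T\underline u\|\le0,\qquad l\in[M].\tag{6}$$
Following [1], we call the resulting second-order cone program the DRO-SOCP.

## III. Problem Statement

Fix $a\ge1$ and $A>1$. Let $\mathcal P_{a,A}$ be the set of distributions on $\mathbb R^k$ with $\mathbb E\exp\|\xi\|^a\le A$. Fix also a set of states $\mathcal X$.

We say that $\mathbb P^*$ has *slack* $\gamma>0$ if there are a controller $\hat k$ and positive functions $B,S_1,\dots,S_M$ such that, for all $x\in\mathcal X$ and $l\in[M]$,
$$\|\hat k(x)\|\le B(x),\qquad\operatorname{CVaR}^{\mathbb P^*}_{1-\epsilon}(G_l(x,\hat k(x),\xi))\le-S_l(x),\qquad S_l(x)\ge\gamma\|R_l(x)\|B(x).$$
This is the hypothesis of [1, Proposition IV.4], with $\gamma$ a lower bound on the ratio that appears there.

A *design method* knows the system and the parameters $a,A,\epsilon,\bar\epsilon,\gamma$. It draws i.i.d. samples from $\mathbb P^*$ up to a stopping time $\tau$ and returns a controller. It may be randomized, and its computation is unrestricted. We call it *reliable* if, for every $\mathbb P^*\in\mathcal P_{a,A}$ with slack $\gamma$, with probability at least $1-\bar\epsilon$ the returned controller is defined and satisfies (5) on all of $\mathcal X$.

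Our goal is to find how many samples a reliable method needs. Throughout, $\epsilon,\bar\epsilon\in(0,1/4]$, and
$$L=\log\frac1\epsilon,\qquad\beta=\log\frac1{\bar\epsilon},\qquad D=\min\{k,L\},\qquad N^\star=\frac{L^{2/a}(D+\beta)}{\epsilon\gamma^2}.$$
Note that $L,\beta,D\ge1$.

## IV. Feasibility Analysis

We first show that order $N^\star$ samples are necessary.

**Theorem IV.1** *(Necessary number of samples for any design method):* There is $c>0$, depending only on $a$ and $A$, with the following property. Let $k\ge2$ and $0<\gamma\le cL^{1/a}$. There is a smooth system (4) with $n=2$, $m=1$ and a single CBF constraint, with $\mathcal X$ its safe set, on which every reliable method satisfies
$$\mathbb E\tau\ge cN^\star$$
for some $\mathbb P^*\in\mathcal P_{a,A}$ with slack $\gamma$.

*Proof:* We construct $J$ states at each of which the correct sign of the input is determined by a small imbalance between two rare events.

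*Step 1: the distributions.* Let $J=\lfloor\exp(\min\{k-2,L\}/16)\rfloor$. Then $J\le\epsilon^{-1/2}$ and, since $\beta\ge\log4$,
$$\log J+\beta\ge\frac{D-2}{16}-\log2+\beta\ge\frac{D+\beta}{16}.\tag{7}$$
There are vectors $z_j,v_j\in\mathbb R^{k-1}$, $j\in[J]$, with
$$\|z_j\|\le\sqrt2,\qquad\|v_j\|\le5,\qquad v_j^Tz_j=1,\qquad v_j^Tz_i\le-1\quad(i\ne j).$$
For $k=2$, take $z_1=v_1=1$. For $k\ge3$, choose unit vectors $e_j\in\mathbb R^{k-2}$ with pairwise inner products at most $1/2$, and set $z_j=(e_j,1)$ and $v_j=(4e_j,-3)$. Such $e_j$ exist by a union bound: by Hoeffding's inequality, two normalized random sign vectors violate the condition with probability at most $e^{-(k-2)/8}$.

Set
$$\kappa=\min\{1,A-1\},\qquad b=\frac{(\kappa L/2)^{1/a}}{\sqrt3},\qquad\eta=\frac{32\gamma}b,\qquad S=\frac{b\eta}4=8\gamma.$$
For $c$ small enough, $\eta\le1/2$. Let $\mathbb P_0$ place mass $\epsilon(1\pm\eta)/4$ at $b(z_j,\pm1)$ for each $j\in[J]$, and the remaining mass at the origin. For $j\in[J]$, obtain $\mathbb P_j$ from $\mathbb P_0$ by exchanging the masses of the $j$th pair of atoms.

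The mass away from the origin is at most $\sqrt\epsilon/2\le1/4$. Each of these distributions therefore satisfies
$$\mathbb E\exp\|\xi\|^a\le1+\sqrt\epsilon\,(e^{\kappa L/2}-1)\le1+\kappa\le A.$$

*Step 2: the system.* Let $\chi_j:\mathbb R\to[0,1]$ be smooth, supported in $[j-\frac13,j+\frac13]$, with $\chi_j(j)=1$. Define
$$G(x,\underline u,\xi)=-S+\sum_{j=1}^J\chi_j(x_1)\Big((v_j,u)^T\xi-\frac b2+2S\Big),$$
and consider
$$\dot x_1=1,\qquad\dot x_2=-x_2-G(x,\underline u,\xi),\qquad h(x)=x_2.$$
This system has the form (4). The CBF condition $\dot h+h\ge0$ reads $G\le0$, and $\|R(x)\|\le5$.

Fix one of the distributions. Let $s_j=-1$ if it is $\mathbb P_j$, and $s_j=1$ otherwise. For $|u|\le1$, the variable $(v_j,u)^T\xi$ equals $b(1\pm u)$ on the $j$th pair, vanishes at the origin, and is nonpositive on the other atoms. Hence $t=0$ satisfies (2), and
$$\operatorname{CVaR}_{1-\epsilon}((v_j,u)^T\xi)=\frac b2(1+s_j\eta u)=\frac b2+2Ss_ju.$$
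By convexity, the right-hand side is a lower bound on the CVaR for all $u\in\mathbb R$.

Choose a controller with $|u|\le1$ that equals $-s_j$ on the support of each $\chi_j$. It gives $\operatorname{CVaR}_{1-\epsilon}(G)=-S$ at every state. With $B=\sqrt2$ we have $S\ge\gamma\|R(x)\|B$, so all the distributions have slack $\gamma$. On the other hand, every input that satisfies (5) at the state $(j,0)$ has $s_ju\le-1/2$.

*Step 3: the testing bound.* Consider a reliable method with $\mathbb E\tau\le N$ under each of $\mathbb P_0,\dots,\mathbb P_J$. Let $\mathcal T$ be the event that $\tau\le8N$ and the returned input is positive at one of the states $(j,0)$. This event depends only on the first $N'=\lfloor8N\rfloor$ samples and the internal randomness of the method. By Step 2 and Markov's inequality,
$$\mathbb P_0(\mathcal T)\le\bar\epsilon,\qquad\mathbb P_j(\mathcal T)\ge1-\tfrac14-\tfrac18=\tfrac58\quad(j\in[J]).$$

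Let $\Lambda_j=d\mathbb P_j/d\mathbb P_0$. The functions $\Lambda_j-1$ have zero mean and disjoint supports, so $\mathbb E_0[\Lambda_i\Lambda_j]=1$ for $i\ne j$. Moreover,
$$\mathbb E_0\Lambda_j^2=1+\frac{2\epsilon\eta^2}{1-\eta^2}\le1+3\epsilon\eta^2.$$
With $\Lambda=J^{-1}\sum_j\prod_{i\le N'}\Lambda_j(\xi_i)$, the Cauchy–Schwarz inequality gives
$$\frac{25}{64}\le\big(\mathbb E_0[\Lambda\mathbf 1_{\mathcal T}]\big)^2\le\bar\epsilon\,\mathbb E_0\Lambda^2\le\bar\epsilon\Big(1+\frac{e^{24N\epsilon\eta^2}-1}J\Big).$$
Using $\bar\epsilon\le1/4$ and the concavity of the logarithm,
$$24N\epsilon\eta^2\ge\log\Big(1+\frac{9J}{64\bar\epsilon}\Big)\ge\frac9{64}(\log J+\beta).$$
The result follows from (7) and the definitions of $\eta$ and $b$. ∎

Next, we show that the DRO-SOCP attains this bound on every system.

**Theorem IV.2** *(Sufficient number of samples for the DRO-SOCP):* There is $C_0\ge1$, depending only on $a$ and $A$, with the following property. Let $k\ge1$, $\mathbb P^*\in\mathcal P_{a,A}$ and $\epsilon N\ge D+\beta$, and define
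$$r_N^\star=C_0L^{1/a}\sqrt{\frac{\epsilon(D+\beta)}N}.\tag{8}$$
With probability at least $1-\bar\epsilon$, the following hold simultaneously for all $r\ge r_N^\star$:

(i) at every state, every input that satisfies (6) satisfies (5);

(ii) if $\mathbb P^*$ has slack $\gamma$ and $r<\epsilon\gamma/2$, then (6) is strictly feasible at every $x\in\mathcal X$.

In particular, if $\gamma\le L^{1/a}$ and $N>4C_0^2N^\star$, the DRO-SOCP with radius $r_N^\star$ is reliable.

*Proof:* Define
$$\Delta_N=\sup_{\|v\|\le1}\big|\phi_{\hat{\mathbb P}_N}(v)-\phi_{\mathbb P^*}(v)\big|.\tag{9}$$
Proposition V.5 below shows that $\Delta_N\le r_N^\star/\epsilon$ with probability at least $1-\bar\epsilon$. On this event, by homogeneity, the left-hand side of (6) exceeds that of (5) by an amount between $0$ and $(2r/\epsilon)\|R_l(x)^T\underline u\|$. This proves (i).

At $\underline u=\hat k(x)$, the left-hand side of (6) is thus at most
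$$-S_l(x)+\frac{2r}\epsilon\|R_l(x)\|B(x)\le-S_l(x)\Big(1-\frac{2r}{\epsilon\gamma}\Big)<0,$$
which proves (ii). Finally, $\gamma\le L^{1/a}$ and $N>4C_0^2N^\star$ imply both $\epsilon N\ge D+\beta$ and $r_N^\star<\epsilon\gamma/2$. ∎

**Remark IV.3** *(Comparison with earlier radii):* The condition $r<\epsilon\gamma/2$ is the one in [1, Proposition IV.4], so the whole gain comes from the radius. The radius (8) tends to zero with $\epsilon$ and does not depend on $\gamma$, $n$, $m$ or $M$. The corresponding ball need not contain $\mathbb P^*$. Table I compares the resulting sample sizes. •

**Table I.** Orders of magnitude at fixed confidence and tail parameters, in the range of Theorem IV.1. The constants in the first row also depend on $k$.

| Result | Radius | Samples | Type |
|---|---|---|---|
| [1, Prop. IV.4] | $N^{-1/\max\{k,2\}}$ | $(\epsilon\gamma)^{-\max\{k,2\}}$ | Sufficient |
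| Radius of the order in [6], [7] | $N^{-1/2}$ | $(\epsilon\gamma)^{-2}$ | Sufficient |
| Theorem IV.2 | $L^{1/a}\sqrt{\epsilon D/N}$ | $L^{2/a}D/(\epsilon\gamma^2)$ | Sufficient |
| Theorem IV.1 | Any method | $L^{2/a}D/(\epsilon\gamma^2)$ | Necessary |

**Remark IV.4** *(Small sample sizes and online data collection):* The spectral feasibility tests in [1] are stated for $\epsilon\le1/N$. By Theorem IV.1, once $\gamma$ is below a constant depending on $a$ and $A$, no method is reliable on all systems in that regime. The simulations in [1] add samples whenever the program is infeasible. Since Theorem IV.1 allows stopping times, no rule of this kind improves the worst-case order. •

## V. Concentration Analysis

In this section we bound the error (9). We write $\nu=\epsilon N$.

The direction that attains the supremum in (9) is a random vector. We reveal it gradually, so that little entropy is spent and the remaining uncertainty stays small even on rare events.

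The first two lemmas concern a finite probability space $(\Omega,\mathbb Q)$ whose points have positive mass. We identify a partition $\mathcal F$ with the algebra it generates, and write $H(\mathcal F)$ for its Shannon entropy.

**Lemma V.1** *(Splitting into sub-Gaussian cells):* Let $z:\Omega\to\mathbb R^d$. Every partition $\mathcal F$ has a refinement $\mathcal F'$ such that
$$H(\mathcal F')-H(\mathcal F)\le\mathbb E\|z-\mathbb E[z|\mathcal F]\|^2-\mathbb E\|z-\mathbb E[z|\mathcal F']\|^2$$
and, for every unit vector $\theta$,
$$\mathbb E\Big[\exp\Big(\tfrac12\big(\theta^T(z-\mathbb E[z|\mathcal F'])\big)^2\Big)\Bigm|\mathcal F'\Big]\le e^2.$$

*Proof:* Suppose a cell $\Gamma$ has a nonempty subset $\Gamma'$ with
$$\|\mathbb E[z|\Gamma']-\mathbb E[z|\Gamma]\|^2>\log(e/p),\qquad p=\mathbb Q(\Gamma'|\Gamma).$$
Then $\Gamma'\neq\Gamma$, and we split $\Gamma$ into $\Gamma'$ and $\Gamma\setminus\Gamma'$. The entropy increases by at most $\mathbb Q(\Gamma)p\log(e/p)$. The mean squared error decreases by at least $\mathbb Q(\Gamma)p\|\mathbb E[z|\Gamma']-\mathbb E[z|\Gamma]\|^2$, which is larger. Since $\Omega$ is finite, repeating this step ends with a partition $\mathcal F'$ that satisfies the first claim.

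In a cell $\Gamma$ of $\mathcal F'$, let $Y=\theta^T(z-\mathbb E[z|\Gamma])$. For $s>0$, neither $\{Y\ge s\}$ nor $\{Y\le-s\}$ can be split off. Hence $\mathbb Q(|Y|\ge s\mid\Gamma)\le2e^{1-s^2}$. Integrating gives $\mathbb E[e^{Y^2/2}|\Gamma]\le1+2e\le e^2$. ∎

**Lemma V.2** *(Multiscale decomposition):* Let $w:\Omega\to\mathbb R^d$ satisfy $\|w\|\le1$. There are successively finer partitions $\mathcal F_0,\mathcal F_1,\dots$, with $w$ being $\mathcal F_j$-measurable for large $j$, such that
$$\sum_{j\ge0}4^{-j}H(\mathcal F_j)\le C.\tag{10}$$
Moreover, for every $\theta\in\mathbb R^d$ and every event $\mathcal A$, the errors $e_j=\theta^T(w-\mathbb E[w|\mathcal F_j])$ satisfy
$$\sum_{j\ge0}4^j\,\mathbb E\Big[\big(e_j^2+\mathbb E[e_j^2|\mathcal F_j]\big)\mathbf 1_{\mathcal A}\Big]\le C\min\{d,L\}\,\|\theta\|^2\big(\mathbb Q(\mathcal A)+\epsilon\big).\tag{11}$$

*Proof:* Let $\mathcal F_{-1}$ be trivial, and write $H_j=H(\mathcal F_j)$ and $w_j=\mathbb E[w|\mathcal F_j]$. For (10), it suffices to bound $\sum_j4^{-j}(H_j-H_{j-1})$. For (11), we may take $\|\theta\|=1$. In both constructions below, $\mathbb E\|w-w_j\|^2\to0$. Successively finer partitions of a finite set stabilize, so $w_j=w$ for large $j$.

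*Case $d\le L$.* Keep $\mathcal F_j$ trivial while $4^j\le d$. For $4^j>d$, take a $d4^{-j}$-net of the unit ball with at most $(3\cdot4^j/d)^d$ points, and refine $\mathcal F_{j-1}$ according to the net point nearest to $w$. Then
$$\sum_j4^{-j}(H_j-H_{j-1})\le\sum_{4^j>d}d4^{-j}\log(3\cdot4^j/d)\le C.$$
Also, $|e_j|\le2\min\{1,d4^{-j}\}$ everywhere. Since $\sum_j4^j\min\{1,d4^{-j}\}^2\le Cd$, (11) follows.

*Case $d>L$.* Let $\Sigma=\mathbb E[ww^T]$. We use coordinates in which $\Sigma$ is diagonal, with entries $\lambda_s$, so that $\sum_s\lambda_s\le1$. Obtain $\mathcal F_j$ from $\mathcal F_{j-1}$ by applying Lemma V.1 to $K_j^{1/2}w$, where
$$K_j=4^j(I+4^j\Sigma).$$
For every $\psi\ne0$, this gives
$$\mathbb E\Big[\exp\Big(\frac{(\psi^T(w-w_j))^2}{2\psi^TK_j^{-1}\psi}\Big)\Bigm|\mathcal F_j\Big]\le e^2,\qquad\mathbb E[(\psi^T(w-w_j))^2|\mathcal F_j]\le4\psi^TK_j^{-1}\psi.\tag{12}$$
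The second bound follows from the first by Jensen's inequality. Thus $\Sigma_j=\mathbb E[(w-w_j)(w-w_j)^T]$ satisfies $\Sigma_j\preceq\Sigma$ for $j\ge-1$, and $\Sigma_j\preceq4K_j^{-1}$ for $j\ge0$.

By Lemma V.1 and these two bounds,
$$4^{-j}(H_j-H_{j-1})\le\operatorname{tr}(\Sigma_{j-1}-\Sigma_j)+4^j\operatorname{tr}(\Sigma\Sigma_{j-1}),$$
$$\operatorname{tr}(\Sigma\Sigma_{j-1})\le\sum_s\min\{\lambda_s^2,\,64\cdot16^{-j}\}.$$
The terms $\operatorname{tr}(\Sigma_{j-1}-\Sigma_j)$ sum to at most $1$. Splitting the sum at $4^j=8/\lambda$ shows that $\sum_j4^j\min\{\lambda^2,64\cdot16^{-j}\}\le C\lambda$. This proves (10).

To prove (11), write $\theta=\theta_j'+\theta_j''$, where $\theta_j'$ keeps the coordinates $s$ with $4^j\lambda_s\ge\epsilon$. Let $\alpha_j=(\theta_j')^T(I+4^j\Sigma)^{-1}\theta_j'\le1$. For each $\lambda>0$, at most $L+1$ indices $j$ satisfy $\epsilon\le4^j\lambda<1$. Summing geometric series over the other indices, one coordinate at a time, we get
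$$\sum_j\alpha_j\le CL,\qquad\sum_j4^j(\theta_j'')^T\Sigma\theta_j''\le\tfrac43\epsilon.\tag{13}$$

We start with the conditional variances. By (12),
$$4^j\mathbb E[e_j^2|\mathcal F_j]\le8\alpha_j+2\cdot4^j\,\mathbb E\big[((\theta_j'')^T(w-w_j))^2\bigm|\mathcal F_j\big].$$
By (13), these terms contribute at most $C(L\mathbb Q(\mathcal A)+\epsilon)$ to (11).

For the terms $e_j^2$, define
$$\zeta_j'=2^j(\theta_j')^T(w_{j+1}-w_j),\qquad\zeta_j''=2^j(\theta_j'')^T(w_{j+1}-w_j).$$
Since $2^je_j=\sum_{i\ge j}2^{j-i}(\zeta_i'+\zeta_i'')$, Young's convolution inequality gives, pointwise on $\Omega$,
$$\sum_j4^je_j^2\le8\sum_j(\zeta_j')^2+8\sum_j(\zeta_j'')^2.$$
By (13), $\mathbb E\sum_j(\zeta_j'')^2\le4\epsilon/3$.

Next, $w_{j+1}-w_j=\mathbb E[w-w_j|\mathcal F_{j+1}]$. So (12) and Jensen's inequality give $\mathbb E[\exp((\zeta_j')^2/(2\alpha_j))|\mathcal F_j]\le e^2$ when $\alpha_j>0$. As $\alpha_j\le1$, it follows that
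$$\mathbb E[\exp((\zeta_j')^2/2)\mid\mathcal F_j]\le e^{2\alpha_j},$$
and this also holds when $\alpha_j=0$. Each $\zeta_j'$ is $\mathcal F_{j+1}$-measurable, so iterating yields $\mathbb E\exp(\frac12\sum_j(\zeta_j')^2)\le e^{CL}$. With $p=\mathbb Q(\mathcal A)>0$, (3) now gives
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_j(\zeta_j')^2\Big]\le2p\big(CL+\log(1/p)\big).$$
Since $p\log(1/p)\le pL+\epsilon$, this completes the proof of (11). ∎

We now compare the two halves of a randomly split set of points.

**Proposition V.3** *(CVaR of random halves):* Fix points $z_{i,s}\in\mathbb R^k$, $i\in[N]$, $s=\pm1$, and $b>0$ such that
$$\sum_{i,s}(\|z_{i,s}\|^2-b^2)_+\le\nu b^2.\tag{14}$$
For $\sigma\in\{\pm1\}^N$, let $\mathbb P_\sigma$ be the empirical distribution of $z_{1,\sigma_1},\dots,z_{N,\sigma_N}$. If $\sigma$ is uniform on a set $\Omega\subseteq\{\pm1\}^N$ of cardinality $2^Ne^{-\rho}$, then
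$$\mathbb E\sup_{\|v\|\le1}|\phi_{\mathbb P_\sigma}(v)-\phi_{\mathbb P_{-\sigma}}(v)|\le Cb\sqrt{\frac{D+\rho}\nu}.$$

*Proof:* Rescale so that $b=1$. The second formula in (1), the Cauchy–Schwarz inequality and (14) give $|\phi_{\mathbb P_\sigma}(v)|\le\sqrt2$ for $\|v\|\le1$. We may therefore assume $D+\rho\le\nu$. Since $\Omega$ can be replaced by $-\Omega$, it suffices to bound the mean of the nonnegative variable
$$Z=\max_{\|v\|\le1}\big(\phi_{\mathbb P_\sigma}(v)-\phi_{\mathbb P_{-\sigma}}(v)\big).$$

*Step 1: decomposition of the maximizer.* For each $\sigma$, choose a maximizer $v$, and a minimizer $t$ in (1) for $v^T\xi$ under $\mathbb P_{-\sigma}$. Let $y_{i,s}=v^Tz_{i,s}-t$. By (2),
$$\#\{i:y_{i,-\sigma_i}>0\}\le\nu.\tag{15}$$
Also by (2), at least $\nu$ of the points have norm at least $|t|$, so (14) gives $t^2\le2$. Hence $w=(v,-t)/2$ lies in the unit ball of $\mathbb R^{k+1}$, and $y_{i,s}=\theta_{i,s}^Tw$ with $\theta_{i,s}=2(z_{i,s},1)$.

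Apply Lemma V.2 to $w$, with $\mathbb Q$ uniform on $\Omega$. Note that $\min\{k+1,L\}\le2D$. Let $\sigma^j=\mathbb E[\sigma|\mathcal F_j]$.

A cell $\Gamma$ has probability $\mathbb Q(\Gamma)e^{-\rho}$ in the full cube. Let $\bar\sigma$ be the mean of $\sigma$ on $\Gamma$. Applying (3) on the full cube to $\bar\sigma^T\sigma$ gives $\|\bar\sigma\|^2\le\frac12\|\bar\sigma\|^2+\rho+\log(1/\mathbb Q(\Gamma))$. Averaging over cells,
$$\mathbb E\|\sigma^j\|^2\le2\big(H(\mathcal F_j)+\rho\big).\tag{16}$$

*Step 2: few points exceed a slightly raised threshold.* Inequality (15) controls only one half of the points. We claim that, for $\delta=C_1\sqrt{D/\nu}$ with $C_1$ a large universal constant,
$$\sum_{i,s}\mathbb Q(y_{i,s}>\delta)\le C\nu.\tag{17}$$
Choose $j_1\ge0$ with $\nu\le4^{j_1}<4\nu$. Call $(i,s)$ *bad* if $|y_{i,s}-\mathbb E[y_{i,s}|\mathcal F_{j_1}]|>\delta/2$.

If $\|z_{i,s}\|^2\le2$, then by (11) the probability $p$ that $(i,s)$ is bad satisfies $\nu\delta^2p/4\le CD(p+\epsilon)$. For $C_1$ large, this forces $p\le\epsilon$. By (14), at most $\nu$ points have $\|z_{i,s}\|^2>2$. So the expected number of bad indices is at most $3\nu$.

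Let $I_{i,s}$ be the indicator of $\mathbb E[y_{i,s}|\mathcal F_{j_1}]>\delta/2$, and let $\mu=\mathbb E\sum_{i,s}I_{i,s}$. If $I_{i,s}=1$, then $y_{i,s}>0$ or $(i,s)$ is bad. Hence (15) gives $\mathbb E\sum_iI_{i,-\sigma_i}\le4\nu$. We also have the identity
$$\sum_{i,s}I_{i,s}=2\sum_iI_{i,-\sigma_i}+\sum_i\sigma_i(I_{i,1}-I_{i,-1}).$$
The indicators are $\mathcal F_{j_1}$-measurable, so $\sigma$ may be replaced by $\sigma^{j_1}$ in the expectation of the last sum. By (10) and (16), $\mathbb E\|\sigma^{j_1}\|^2\le C\nu$. The Cauchy–Schwarz inequality then gives $\mu\le8\nu+C\sqrt{\nu\mu}$, and hence $\mu\le C\nu$. Finally, $y_{i,s}>\delta$ implies that $I_{i,s}=1$ or $(i,s)$ is bad. This proves (17).

*Step 3: summation over scales.* Let $f_{i,s}=(y_{i,s}-\delta)_+$ and $g_i=f_{i,1}-f_{i,-1}$. Using the threshold $t+\delta$ in (1) for $\mathbb P_\sigma$, we obtain
$$Z\le\delta+\frac1\nu\sum_i\big(f_{i,\sigma_i}-(y_{i,-\sigma_i})_+\big)\le\delta+\frac{\sigma^Tg}\nu.\tag{18}$$

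Fix $(i,s)$ and omit it from the notation. Let $(y',f')$ be a conditionally independent copy of $(y,f)$ given $\mathcal F_j$. Since $(f-f')^2\le(y-y')^2(\mathbf 1_{y>\delta}+\mathbf 1_{y'>\delta})$,
$$\mathbb E(f-\mathbb E[f|\mathcal F_j])^2=\tfrac12\mathbb E(f-f')^2\le\mathbb E\Big[\big(e_j^2+\mathbb E[e_j^2|\mathcal F_j]\big)\mathbf 1_{y>\delta}\Big],$$
where $e_j=y-\mathbb E[y|\mathcal F_j]$.

Since $\|\theta_{i,s}\|^2\le8+4(\|z_{i,s}\|^2-1)_+$, (14) and (17) imply
$$\sum_{i,s}\|\theta_{i,s}\|^2\big(\mathbb Q(y_{i,s}>\delta)+\epsilon\big)\le C\nu.$$
Write $g^j=\mathbb E[g|\mathcal F_j]$. The last two displays, (11), and the bound $f_{i,s}\le\|\theta_{i,s}\|\mathbf 1_{y_{i,s}>\delta}$ give
$$\sum_j4^j\,\mathbb E\|g-g^j\|^2\le CD\nu,\qquad\mathbb E\|g\|^2\le C\nu.\tag{19}$$

Let $j_0\ge0$ be the smallest integer with $4^{j_0}\ge\rho$. Since $g$ is a function of $w$, we have $g^j=g$ for large $j$. Therefore
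$$\mathbb E[\sigma^Tg]=\mathbb E[(\sigma^{j_0})^Tg^{j_0}]+\sum_{j\ge j_0}\mathbb E[(\sigma^{j+1})^T(g^{j+1}-g^j)].$$
By (10), (16) and (19), the first term is at most $C\sqrt{(1+\rho)\nu}$. By the same three bounds, the sum is at most
$$\Big(\sum_{j\ge j_0}4^{-j}\,\mathbb E\|\sigma^{j+1}\|^2\Big)^{1/2}\Big(\sum_j4^j\,\mathbb E\|g-g^j\|^2\Big)^{1/2}\le C\sqrt{D\nu}.$$
Substituting in (18) proves the result. ∎

We next return to i.i.d. samples.

**Proposition V.4** *(Uniform error under a second moment):* Suppose $\mathbb E\|\xi\|^2<\infty$. Let $b_0>0$ and $T=\nu^{-1}\sum_i(\|\xi_i\|^2-b_0^2)_+$. For every event $\mathcal E$ that is determined by the samples and has probability at least $e^{-\rho}$,
$$\mathbb E[\Delta_N|\mathcal E]\le C\big(b_0^2+\mathbb ET+\mathbb E[T|\mathcal E]\big)^{1/2}\sqrt{\frac{D+\rho}\nu}.$$

*Proof:* We first bound the bias for a fixed $v$ with $\|v\|\le1$. Using the minimizer for $\mathbb P^*$ in (1) shows that $\mathbb E\phi_{\hat{\mathbb P}_N}(v)\le\phi_{\mathbb P^*}(v)$.

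For the other direction, let $\omega(\xi)$ attain the maximum in (1) for $\mathbb P^*$, and let $t$ be the smallest minimizer for $\hat{\mathbb P}_N$. Since $\epsilon^{-1}(y)_+\ge\omega y$ for all $y$,
$$\phi_{\hat{\mathbb P}_N}(v)\ge\frac1N\sum_i\omega(\xi_i)v^T\xi_i-t\Big(\frac1N\sum_i\omega(\xi_i)-1\Big).$$
At least $\nu$ samples have norm at least $|t|$, so $t^2\le b_0^2+T$. Also, $\mathbb E\omega^2\le1/\epsilon$. The Cauchy–Schwarz inequality gives
$$0\le\phi_{\mathbb P^*}(v)-\mathbb E\phi_{\hat{\mathbb P}_N}(v)\le\sqrt{(b_0^2+\mathbb ET)/\nu}.\tag{20}$$

Now draw $2N$ independent points $z_{i,s}$ from $\mathbb P^*$ and an independent uniform $\sigma\in\{\pm1\}^N$. Realize the samples as $\xi_i=z_{i,\sigma_i}$. The other half is an independent sample, whose value of $T$ we denote by $T'$. By (20) and Jensen's inequality over that half,
$$\mathbb E[\Delta_N|\mathcal E]\le\sqrt{\frac{b_0^2+\mathbb ET}\nu}+\mathbb E\Big[\sup_{\|v\|\le1}|\phi_{\mathbb P_\sigma}(v)-\phi_{\mathbb P_{-\sigma}}(v)|\Bigm|\mathcal E\Big].$$

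The number $b^2=b_0^2+T+T'$ does not depend on $\sigma$ and satisfies (14). Given the points, $\mathcal E$ is a subset of the cube, of some probability $\pi$. By Proposition V.3 and the Cauchy–Schwarz inequality, the last term above is at most
$$C\nu^{-1/2}\,\mathbb E[b^2|\mathcal E]^{1/2}\big(D+\mathbb E[\log(1/\pi)|\mathcal E]\big)^{1/2}.$$
To conclude, note that $\mathbb E[T'|\mathcal E]=\mathbb ET$ and $\mathbb E[\log(1/\pi)|\mathcal E]\le\log\mathbb E[1/\pi|\mathcal E]\le\rho$. ∎

**Proposition V.5** *(Uniform error under light tails):* Let $\mathbb P^*\in\mathcal P_{a,A}$ and $\nu\ge D+\beta$. With probability at least $1-\bar\epsilon$,
$$\Delta_N\le C_0L^{1/a}\sqrt{(D+\beta)/\nu}.$$

*Proof:* Let $b_1=(\log(N/\beta))^{1/a}$, which is at least $1$ because $N\ge4\beta$. Let $\tilde\xi$ be the projection of $\xi$ onto the ball of radius $b_1$, and let $\tilde\Delta_N$ be the error (9) for $\tilde\xi$.

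Since $a\ge1$ and $b_1\ge1$, the variable $U=\|\xi-\tilde\xi\|$ is at most $(\|\xi\|^a-b_1^a)_+$. Hence $\mathbb Ee^U\le1+A\beta/N$. It follows that $\mathbb EU\le A\beta/N$, and that $\sum_iU_i\le(A+2)\beta$ with probability at least $1-e^{-2\beta}$. On this event, (1) gives
$$\Delta_N\le\tilde\Delta_N+(2A+2)\frac\beta\nu\le\tilde\Delta_N+C\sqrt{\frac\beta\nu}.\tag{21}$$

We apply Proposition V.4 to $\tilde\xi$, with $b_0=(2L)^{1/a}$ and $\rho=2\beta$. The variable $V=(\|\tilde\xi\|^2-b_0^2)_+$ lies in $[0,b_1^2]$, and
$$\mathbb EV\le C\,\mathbb E\big[e^{\|\xi\|^a/2}\mathbf 1_{\|\xi\|^a>2L}\big]\le CAe^{-L}\le C\epsilon.$$
Thus $\mathbb ET\le C$. Moreover, $\mathbb Ee^{V/b_1^2}\le1+2\mathbb EV/b_1^2$. For any event $\mathcal E$ of probability at least $e^{-2\beta}$, (3) therefore gives
$$\mathbb E[T|\mathcal E]\le\frac{2N\mathbb EV+2\beta b_1^2}\nu\le C+\frac{2\beta}\nu\Big(L+\log\frac\nu\beta\Big)^{2/a}\le CL^{2/a}.$$

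Consequently,
$$\mathbb E[\tilde\Delta_N|\mathcal E]\le\Theta:=CL^{1/a}\sqrt{(D+\beta)/\nu}$$
for every such event determined by the projected samples. The event $\{\tilde\Delta_N>\Theta\}$ would violate this bound, so its probability is less than $e^{-2\beta}$. The result follows from (21) and $2e^{-2\beta}\le\bar\epsilon$. ∎

**Remark V.6** *(Estimation of zonoid regions):* The function $\phi_{\mathbb P}$ is the support function of the zonoid trimmed region of $\mathbb P$ at level $\epsilon$ [13]. Hence $\Delta_N$ is the Hausdorff distance between the empirical and true regions. Let $\varsigma^2=\operatorname{CVaR}^{\mathbb P^*}_{1-\epsilon}(\|\xi\|^2)$. The choice $b_0=\varsigma$ gives $\mathbb ET\le\varsigma^2$ by (1), so Proposition V.4 yields
$$\mathbb E\Delta_N\le C\varsigma\sqrt{\frac{\min\{k,\log(1/\epsilon)\}}{\epsilon N}}$$
for every distribution with a finite second moment. •

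## VI. Conclusions

We have determined, up to constants depending on the tail parameters, the worst-case number of samples needed to enforce affine CVaR safety and stability constraints at all states. The result covers tail exponents $a\ge1$, at least two uncertain parameters, $\epsilon,\bar\epsilon\le1/4$, and slack $\gamma\le c\log^{1/a}(1/\epsilon)$. In this range, the DRO-SOCP of [1] becomes optimal once its radius is replaced by (8).

We have not optimized the constants, and numerical values would be needed to use (8) as a tuning rule. The lower bound concerns the CVaR constraints (5), and we make no claim about the weaker chance constraints that they imply. Extending the upper bound to constraints that are nonlinear in the uncertainty is left for future work.
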